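# Over-the-Air Estimation of Bernoulli Functionals: Channel Uses and Rational Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes holds one sample from a product Bernoulli distribution with mean $\theta\in[0,1]^d$, and the nodes share $s$ uses of a Gaussian multiple-access channel. Lee, Barnes and Özgür showed that $d$ uses suffice to estimate $\theta$ with risk $O(1/n)$. We ask how many are needed for the single number $\sum_j\phi(\theta_j)$, with $\phi$ continuous, when $d$ and the signal-to-noise ratio are fixed. For $s<d$, the risk of deterministic encoders stays bounded away from zero unless $\phi'$ is a rational function of type $(s-1,s)$. If $\phi'$ is of that type and has real residues, risk $O(1/n)$ is achievable. In particular, consistent estimation of the Rényi entropy of integer order $\alpha\ge2$ takes exactly $\min\{d,2\lfloor\alpha/2\rfloor\}$ uses, while Shannon entropy takes $d$. Below these thresholds, even randomized encoders miss the rate $1/n$ by a power of $n$. For $\sum_j|\theta_j-\frac12|$, the limiting risk of deterministic encoders is $e^{-\Theta(\sqrt s)}$ when $C\log^2d\le s\le d/6$.

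**Index terms:** over-the-air estimation, functional estimation, rational approximation

## I. Introduction

A server that listens to many devices often wants only a summary of their data, such as its entropy or its distance from a reference. On a shared wireless channel it is natural to hope that one number costs less bandwidth than the whole model.

Lee, Barnes and Özgür [1] set up minimax estimation over the Gaussian multiple-access channel (MAC). They showed that uncoded averaging attains risk $O(1/n)$, an exponential improvement on digital transmission. Their schemes spend one channel use per parameter. They asked which other estimation problems share this gain, and what can be done with fewer channel uses. We study both questions for additive functionals $\sum_j\phi(\theta_j)$ in their product Bernoulli model.

First, we give schemes whose bandwidth does not depend on $d$. For example, if every node sends one QPSK symbol, indexed by the Hamming weight of its sample modulo 4, the server can estimate the collision entropy with risk $O(1/n)$. In general, $s$ uses suffice when $\phi'$ is rational of type $(s-1,s)$ with real residues.

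Second, we prove a converse for arbitrary deterministic encoders, which may be nonlinear and may differ between nodes. If $s<d$ and $\phi'$ is not rational of that type, then at fixed power no number of nodes drives the risk to zero. This gives the exact bandwidth of every Rényi entropy and every power sum of positive order. For locally Lipschitz $\phi$, randomized encoders cannot reach the rate $1/n$ below the same threshold either.

Finally, we measure the error floor for the $\ell_1$ distance from $\theta$ to the uniform parameter. For $C\log^2d\le s\le d/6$ it is root-exponential in $s$, like the error of best rational approximation to $|x|$.

### A. Related works

The closest work is [1], whose lower bounds rest on Fisher information and vanish as $n\to\infty$. Its framework has been extended to privacy [2] and sparse models [3]. Over-the-air computation [4], [5], including recent limits on continuous encoders [6], concerns functions of the data that the nodes hold. Our target is a function of the distribution, of which each node sees one draw. We know of no earlier determination of the bandwidth needed for such functionals.

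Counting the statistics that determine a functional is the subject of elicitation complexity [7], and Jacobian rank arguments for smooth protocols go back to Abelson [8]. In centralized estimation, integer Rényi orders are also special [9], and nonsmooth functionals are governed by polynomial approximation [10].

Several of our tools are borrowed. Encoding a multiset by its characteristic polynomial is used in set reconciliation [11]. The link between sums of integrals and rational differentials is Abel's theorem and its converse [12]. Our density bound follows the Fourier method of Esseen and Halász [13], and the removal of nodes in Section VI-C resembles outlier removal [14]. Section VI-D uses regular radii [15], dissociated frequencies [16] (compare [17]), and an integral inequality of Newman [18].

### B. Structure of paper

Section II fixes the model. Sections III and IV state the schemes and the lower bounds, and Sections V and VI prove them. Section VII lists what remains open.

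## II. Problem Statement

Node $i\in\{1,\dots,n\}$ observes an independent sample $U_i\sim p_\theta=\prod_{j=1}^d\mathrm{Bernoulli}(\theta_j)$, where $\theta\in[0,1]^d$. The server receives
$$Y=\sum_{i=1}^nf_i(U_i)+Z,\qquad Z\sim\mathcal N(0,\sigma_{\rm n}^2I_s).$$
As in [1], the encoders $f_i:\{0,1\}^d\to\mathbb R^s$ satisfy
$$\mathbb E_\theta\|f_i(U_i)\|^2\le sP\qquad\text{for all }i\text{ and }\theta.\tag{1}$$
Taking $\theta$ to be a vertex of the cube shows that $\|f_i(u)\|^2\le sP$ for every $u$. Write $\gamma=P/\sigma_{\rm n}^2$.

**Definition 1.** The minimax risk of a functional $T:[0,1]^d\to\mathbb R$ is
$$R^*(T;n,s)=\inf_{f_1,\dots,f_n,\hat T}\ \sup_\theta\ \mathbb E_\theta\big(\hat T(Y)-T(\theta)\big)^2.$$
Let $s^*(T)$ be the least $s\ge1$ for which $R^*(T;n,s)\to0$ as $n\to\infty$ with $\gamma$ fixed. Define $R^*_{\rm rand}$ in the same way as $R^*$, except that the encoders and the estimator may depend on a common random seed, over which (1) is also averaged.

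A common seed can simulate private randomness. Since extra nodes may stay silent, $R^*$ is nonincreasing in $n$.

For continuous $\phi:[0,1]\to\mathbb R$, put $T_\phi(\theta)=\sum_{j=1}^d\phi(\theta_j)$.

**Definition 2.** The *rational degree* $k(\phi)$ is the least $k\ge1$ such that $\phi'=F/G$ for real polynomials with $\deg F\le k-1$ and $\deg G\le k$, where $G$ has no zero in $[0,1]$. If there is no such $k$, then $k(\phi)=\infty$.

Our main examples are
$$H_\alpha(\theta)=\frac1{1-\alpha}\sum_j\log\big(\theta_j^\alpha+(1-\theta_j)^\alpha\big),\qquad T_{\rm abs}(\theta)=\sum_j\big|\theta_j-\tfrac12\big|.$$
Here $H_\alpha$ is the Rényi entropy of $p_\theta$, and $H_1$ denotes its Shannon entropy.

## III. Results for Achievability

**Theorem 1.** *Suppose that $k(\phi)\le s$ and that the residue of $\phi'$ at each of its complex poles is real. Then*
$$R^*(T_\phi;n,s)\le C\Big(\frac1n+\frac1{n^2\gamma}\Big),$$
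*where $C$ depends only on $\phi$ and $d$.*

The QPSK scheme illustrates the idea. With $\mathrm i=\sqrt{-1}$ and $|U|$ the Hamming weight,
$$\big|\mathbb E_\theta\,\mathrm i^{|U|}\big|^2=\prod_j|1-\theta_j+\mathrm i\theta_j|^2=e^{-H_2(\theta)}.$$
As this example suggests, our constant $C$ can be exponential in $d$.

**Corollary 1.** *There are universal constants $C,c>0$ such that*
$$\lim_{n\to\infty}R^*(T_{\rm abs};n,s)\le Cd^2e^{-c\sqrt s}.$$

With $d$ channel uses one can simply plug in an estimate of $\theta$.

**Proposition 1.** *Every continuous $T$ has $s^*(T)\le d$. For fixed $\gamma$ and $d$, we have $R^*(T;n,d)=O(1/n)$ if $T$ is Lipschitz, or if $T=T_\phi$ with $|\phi'(x)|\le C/\sqrt{x(1-x)}$ on $(0,1)$.*

## IV. Results for Lower Bounds

### A. Main lower bounds

**Theorem 2.** *Let $s<d$. Let $T$ be either $\max_j\theta_j$, or $T_\phi$ with $\phi$ continuous and $k(\phi)>s$. There is $c>0$, depending only on $T$ and $s$, such that*
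$$R^*(T;n,s)\ge c\,(1+\gamma)^{-s}\qquad\text{for all }n\text{ and }\gamma.$$

Randomized encoders can send rare, very large symbols, and Theorem 2 does not cover them. They still cannot attain the parametric rate.

**Theorem 3.** *In the setting of Theorem 2, assume also that $T$ is the maximum or that $\phi$ is locally Lipschitz on $(0,1)$. For each fixed $\gamma$ there is $c>0$ such that, for all large $n$,*
$$R^*_{\rm rand}(T;n,s)\ge c\,n^{-1+\frac12(s+1)^{-5s}}.$$

The constant in Theorem 2 comes from compactness. For $T_{\rm abs}$ we can say how the floor depends on $s$.

**Theorem 4.** *There is a universal constant $C$ such that, whenever $6s\le d$,*
$$R^*(T_{\rm abs};n,s)\ge(1+\gamma)^{-C}e^{-C\sqrt s}\qquad\text{for all }n\text{ and }\gamma.$$

With Corollary 1, this gives $\lim_nR^*(T_{\rm abs};n,s)=e^{-\Theta(\sqrt s)}$ for fixed $\gamma$ and $C'\log^2d\le s\le d/6$, where $C'$ is universal.

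### B. Bounds for specific functionals

**Corollary 2.** *The values of $s^*$ are those in Table I. At $s=s^*$ the risk is $O(1/n)$, provided $\alpha\ge\frac12$ in the rows that involve $\alpha$. For $s<s^*$ it is not $O(1/n)$, even with randomized encoders.*

**Table I. Channel uses needed for consistent estimation**

| Functional | $s^*$ |
|---|---|
| $H_\alpha$, integer $\alpha\ge2$ | $\min\{d,2\lfloor\alpha/2\rfloor\}$ |
| $H_\alpha$, any other $\alpha>0$, including $\alpha=1$ | $d$ |
| $\sum_j\theta_j^\alpha$, integer $\alpha\ge1$ | $\min\{d,\alpha\}$ |
| $\sum_j\theta_j^\alpha$, noninteger $\alpha>0$ | $d$ |
| $T_{\rm abs}$ and $\max_j\theta_j$ | $d$ |

*Proof.* By Theorems 1–3 and Proposition 1, it suffices to find the rational degrees and residues. These are immediate for powers, for $|x-\frac12|$, and for Shannon entropy, where $\phi'=\log((1-x)/x)$.

For $H_\alpha$ with $\alpha\ne1$, we have $(1-\alpha)\phi'=G'/G$ with $G=x^\alpha+(1-x)^\alpha$. If $\alpha$ is an integer, $G$ has degree $2\lfloor\alpha/2\rfloor$. It has that many distinct roots, given by $x/(1-x)=w$ with $w^\alpha=-1$ and $w\ne-1$. Hence $k(\phi)=2\lfloor\alpha/2\rfloor$, and all residues equal $1/(1-\alpha)$.

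For noninteger $\alpha$, put $t=(x/(1-x))^\alpha$. Then
$$\frac{G'}{G}=\alpha\,\frac{t/x-1/(1-x)}{t+1}.$$
If this were rational, solving for $t$ would make $t$ rational. That is impossible, because $t$ vanishes to noninteger order at $0$. ∎

## V. Proofs of Achievability

*Proof of Theorem 1.* We may take $s=k(\phi)$. Write $\phi'=F/G$ in lowest terms and let $q=\deg G$. The polynomial part of $\phi'$ has degree at most $s-q-1$. Since the residues $c_z$ are real, integrating the partial fraction expansion gives
$$\phi(x)=\phi_0(x)+\sum_{z:\,G(z)=0}\Big(c_z\log|z-x|+\sum_{l=1}^{m_z-1}\frac{c_{z,l}}{(z-x)^l}\Big).\tag{2}$$
Here $\phi_0$ is a polynomial of degree at most $s-q$, and $m_z$ is the multiplicity of $z$.

For $x\in\mathbb R^d$ let $K_x(z)=\prod_j(z-x_j)$. Let $w(x)\in\mathbb R^s$ list the $q$ coefficients of $K_x\bmod G$ and the first $s-q$ elementary symmetric polynomials of $x$. The map $w$ is *multi-affine*, meaning affine in each coordinate separately. Therefore $\mathbb E_\theta w(U_i)=w(\theta)$.

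Newton's identities express $\sum_j\phi_0(\theta_j)$ as a polynomial in $w(\theta)$. The remainder $K_\theta\bmod G$ determines $K_\theta^{(l)}(z)$ linearly, for each root $z$ of $G$ and each $l<m_z$. Moreover $K_\theta(z)\ne0$, and
$$\sum_j\log|z-\theta_j|=\log|K_\theta(z)|,\qquad\sum_j\frac1{(z-\theta_j)^l}=\frac{(-1)^{l-1}}{(l-1)!}\Big(\frac{K_\theta'}{K_\theta}\Big)^{(l-1)}(z).$$
By (2), $T_\phi(\theta)=\Psi(w(\theta))$ for a real function $\Psi$ that is smooth near the compact set $w([0,1]^d)$. After multiplying by a cutoff, we may assume $\Psi$ is globally Lipschitz.

Every node sends $b\sqrt P\,w(U_i)$, with $b=b(\phi,d)>0$ small enough for (1). Then $Y/(nb\sqrt P)$ estimates $w(\theta)$ with mean squared error $O(1/n+1/(n^2\gamma))$, and the server applies $\Psi$. ∎

*Proof of Corollary 1.* Newman [18] proved that for every $r\ge5$ some real rational function, with numerator and denominator of degree at most $r$, is within $3e^{-\sqrt r}$ of $|x|$ on $[-1,1]$. Take $r=\lfloor s/2\rfloor$ and rescale to get an approximation $\phi$ of $|x-\frac12|$ on $[0,1]$. Then $k(\phi)\le2r\le s$. The residues of $\phi'$ vanish because $\phi$ is itself rational. Apply Theorem 1 and use $|T_\phi-T_{\rm abs}|\le3de^{-\sqrt r}$. The case $s<10$ is absorbed by the constant. ∎

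*Proof of Proposition 1.* Send each bit as $\pm\sqrt P$, as in [1]. The server obtains each sample mean $\bar U_j$ plus noise of variance $1/(4n^2\gamma)$, and clips it to get $\hat\theta_j\in[0,1]$. The estimate $T(\hat\theta)$ proves the claims for continuous and Lipschitz $T$.

Under the last hypothesis,
$$|\phi(x)-\phi(y)|\le C'\big(|\sqrt x-\sqrt y|+|\sqrt{1-x}-\sqrt{1-y}|\big).$$
We have $\mathbb E(\bar U_j^{1/2}-\theta_j^{1/2})^2\le1/n$, and $\mathbb E(\hat\theta_j^{1/2}-\bar U_j^{1/2})^2\le\mathbb E|\hat\theta_j-\bar U_j|=O(1/n)$. The same bounds hold for the complements. ∎

## VI. Proofs of Lower Bounds

When $s<d$, there are curves of parameters along which $\mathbb E_\theta Y$ is constant. For Theorem 2 we show that $Y$ distinguishes only boundedly many points on such a curve, and that $T$ must vary along one of them. Theorems 3 and 4 refine these two steps.

### A. Preliminaries

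Rescale so that $\sigma_{\rm n}=1$. In each proof we choose $m\le d$ and set $\theta_j=0$ for $j>m$, so the samples lie in $\{0,1\}^m$. Call $\theta$ *$\beta$-balanced* if $\beta^{-1}\le2^mp_\theta(u)\le\beta$ for all $u$. Let $q_\theta$ be the density of $Y$. Fourier transforms use the kernel $e^{-2\pi\mathrm i\xi\cdot y}$.

Let $\nu_i$ be the law of $f_i(U)-f_i(U')$ for independent uniform $U,U'$, and let $\nu=\sum_i\nu_i$. Write $\{t\}$ for the representative of $t$ modulo 1 in $(-\frac12,\frac12]$. Define
$$\Sigma=I_s+\int aa^{\mathsf T}\,d\nu(a),\qquad|\xi|_*^2=\|\xi\|^2+\int\{\xi\cdot a\}^2\,d\nu(a),\qquad B(\rho)=\{\xi:|\xi|_*\le\rho\}.$$
The function $|\cdot|_*$ is symmetric and satisfies the triangle inequality. Also $|\xi|_*^2\le\xi^{\mathsf T}\Sigma\xi$, with equality if $|\xi\cdot a|\le\frac12$ on the support of $\nu$.

Let $W=\operatorname{vol}\{\xi:\xi^{\mathsf T}\Sigma\xi\le1\}$. Since Euclidean unit balls have volume at most 6,
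$$\operatorname{vol}B(1)\ge W,\qquad\operatorname{vol}\{y:y^{\mathsf T}\Sigma^{-1}y\le r^2\}\le36r^s/W.\tag{3}$$

**Lemma 1.**

*(a) If $\theta$ is $\beta$-balanced, then $\operatorname{Cov}_\theta Y\preceq\beta\Sigma$ and $|\hat q_\theta(\xi)|\le\exp(-4|\xi|_*^2/\beta^2)$.*

*(b) Let $A,\rho\ge1$. Suppose that $|\xi\cdot a|\le\frac12$ on the support of $\nu$ whenever $\|\xi\|\le1/(4A)$ and $|\xi|_*\le2\rho$. This holds in particular if all $\|f_i(u)\|\le A$. Then*
$$\operatorname{vol}B(\rho)\le(34A\rho^2)^sW.$$

*Proof.* (a) Variances under $p_\theta$ are at most $\beta$ times those under the uniform law. Since $1-\cos2\pi t\ge8\{t\}^2$, the squared modulus of the characteristic function of $f_i(U_i)$ is at most $1-8\beta^{-2}\int\{\xi\cdot a\}^2d\nu_i$. Multiply over $i$ and include the Gaussian factor.

(b) Cover $\{\|\xi\|\le\rho\}$ by at most $(17A\rho)^s$ Euclidean balls of radius $1/(8A)$. If two points of $B(\rho)$ lie in the same ball, their difference $\xi$ satisfies $\xi^{\mathsf T}\Sigma\xi=|\xi|_*^2\le4\rho^2$. So each ball meets $B(\rho)$ in volume at most $(2\rho)^sW$. ∎

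If all $\|f_i(u)\|\le A$ and $\theta$ is $\beta$-balanced, Fourier inversion gives
$$\sup_yq_\theta(y)\le\sum_{k\ge0}e^{-4k^2/\beta^2}\operatorname{vol}B(k+1)\le C_{s,\beta}A^sW.\tag{4}$$
Let $Q$ be uniform on the ellipsoid $(y-\mathbb E_\theta Y)^{\mathsf T}\Sigma^{-1}(y-\mathbb E_\theta Y)\le4\beta s$. By Markov's inequality, $Y$ lies in this ellipsoid with probability at least $\frac34$. Thus (3) and (4) give, for every measurable set $E$,
$$\mathbb P_\theta(Y\in E)\le C'_{s,\beta}A^s\,Q(E)+\tfrac14.\tag{5}$$
The measure $Q$ depends on $\theta$ only through $\mathbb E_\theta Y$, and the constant does not depend on $n$.

**Lemma 2.** *Let $\theta(t)$ be a continuous curve, and let the values of the continuous functional $T$ at its endpoints differ by $\Delta>0$. Suppose the law $Q_t$ of an observation under $\theta(t)$ satisfies $Q_t(E)\le MQ(E)+\frac12$ for all $t$ and $E$, where $Q$ is a fixed probability measure. Then the risk $r(t)$ of any estimator satisfies*
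$$\sup_tr(t)\ge\frac{\Delta^2}{256M^2}.$$
*If $t\mapsto T(\theta(t))$ is $L$-Lipschitz, then also $\int r(t)\,dt\ge\Delta^3/(256LM^2)$.*

*Proof.* For $\tau$ between the endpoint values, let $t(\tau)$ be the first time at which $T(\theta(t))=\tau$. With $\epsilon=\Delta/(8M)$,
$$\int Q_{t(\tau)}\big(|\hat T-\tau|\le\epsilon\big)\,d\tau\le2\epsilon M+\Delta/2=3\Delta/4.$$
Hence $\int r(t(\tau))\,d\tau\ge\epsilon^2\Delta/4$, which proves the first claim. For the second, $|t(\tau)-t(\tau')|\ge|\tau-\tau'|/L$ implies $\int r(t(\tau))\,d\tau\le L\int r(t)\,dt$. ∎

### B. Proof of the main lower bound

Take $m=s+1$. Let $\mathcal V$ be the space of polynomial vector fields $V$ on $\mathbb R^m$ such that, for every $j$,
$$\deg_{\theta_j}V_j\le s,\qquad\deg_{\theta_j}V_l\le s-1\quad(l\ne j).$$
Fix a norm on this finite-dimensional space.

**Lemma 3.** *Every multi-affine $g:\mathbb R^{s+1}\to\mathbb R^s$ is constant along the trajectories of some $V\in\mathcal V$ of norm one.*

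*Proof.* Keep a maximal set of rows of the Jacobian $Dg$ that are independent over the field of rational functions. Add standard basis rows until the matrix has $s$ independent rows. Let $V_l$ be $(-1)^l$ times the minor that omits column $l$. Then $V\ne0$ and $Dg\,V=0$.

Column $j$ does not depend on $\theta_j$, and every other column is affine in $\theta_j$. This gives the degree bounds. Normalize $V$. ∎

**Lemma 4.** *Let $T$ be as in Theorem 2. There are $c_0>0$ and a compact cube $\Omega\subset(0,1)^m$ with the following property. For every $V\in\mathcal V$ of norm one, there are a ball $O$ of radius $c_0$ and a time $t_0\in[c_0,1/c_0]$ such that each trajectory of $V$ starting in $O$ stays in $\Omega$ during $[0,t_0]$ and satisfies*
$$|T(\theta(t_0))-T(\theta(0))|\ge c_0.$$

*Proof.* We first show that no nonzero $V\in\mathcal V$ keeps $T$ constant along all of its trajectories in $(0,1)^m$.

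For the maximum, constancy forces $V_j=0$ on the open set where $\theta_j$ is strictly largest. Since $V_j$ is a polynomial, $V=0$.

For $T_\phi$, suppose that $V_1\ne0$, relabeling if necessary. Constancy implies $\int T\operatorname{div}(\zeta V)=0$ for every smooth $\zeta$ with compact support in the open cube. Take $\zeta=a(\theta_1)\chi(\theta')$, where $\theta'=(\theta_2,\dots,\theta_m)$, and set
$$G(x)=\int V_1(x,\theta')\chi(\theta')\,d\theta',\qquad F(x)=\sum_{l>1}\int\phi(\theta_l)\,\partial_l\big(\chi(\theta')V_l(x,\theta')\big)\,d\theta'.$$
These are polynomials with $\deg G\le s$ and $\deg F\le s-1$, and $\chi$ can be chosen so that $G\ne0$. The identity becomes
$$\int\phi\,(aG)'\,dx+\int aF\,dx=0\qquad\text{for all test functions }a.$$
Therefore $\phi'=F/G$ away from the zeros of $G$. Since $\phi$ is continuous on $[0,1]$, the reduced fraction has no pole there, and $\phi$ is its antiderivative throughout. So $k(\phi)\le s$, a contradiction.

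Each $V$ of norm one thus has a trajectory segment in the open cube whose endpoints have different values of $T$. This persists under small changes of $V$ and of the starting point. A finite cover of the unit sphere of $\mathcal V$ gives $c_0$ and $\Omega$. ∎

*Proof of Theorem 2.* The map $\theta\mapsto\mathbb E_\theta Y$ is multi-affine for any encoders. By Lemmas 3 and 4, it is constant on a curve in $\Omega$ along which $T$ changes by at least $c_0$. All points of $\Omega$ are $\beta$-balanced for some $\beta=\beta(\Omega)$. So (5) holds along the curve with a single $Q$ and with $A=1+\sqrt{s\gamma}$. Lemma 2 gives risk at least $cA^{-2s}$. ∎

### C. Randomized encoders

We reveal the samples of a small set of nodes, chosen so that the remaining nodes satisfy a good density bound.

*Proof of Theorem 3.* Constants here may depend on $T$, $s$ and $\gamma$, and $n$ is large. Keep $m=s+1$. For a given seed, put $A_i=\max_u\|f_i(u)\|$. Constraint (1) gives $\mathbb EA_i^2\le2^ms\gamma$. Hence $\sum_iA_i^2\le Cn$ with probability at least $\frac12$. It suffices to prove the stated bound, for every such seed, on the integral of the conditional risk over the fixed cube $\Omega$ of Lemma 4.

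*Choice of nodes.* For $l=0,\dots,5s$, let
$$b_l=n^{\frac14(s+1)^{l-5s}},\qquad S_l=\{i:A_i\le b_l\},\qquad\Gamma_l=b_l^2I_s+\Sigma_l,$$
where $\Sigma_l$ is the matrix $\Sigma$ formed from the nodes in $S_l$. Then $b_{l+1}=b_l^{s+1}\le n^{1/4}$, and
$$I_s\preceq\Gamma_0\preceq\dots\preceq\Gamma_{5s}\preceq CnI_s.$$
So some $l<5s$ has $\det\Gamma_{l+1}/\det\Gamma_l\le(Cn)^{1/5}\le n^{1/4}$. The eigenvalues of $\Gamma_l^{-1}\Gamma_{l+1}$ are at least one, so its trace is at most $sn^{1/4}$.

Call $i\in S_{l+1}\setminus S_l$ *exceptional* if some $a$ in the support of $\nu_i$ has $a^{\mathsf T}\Gamma_l^{-1}a>(6\log n)^{-2}$. Atoms of $\nu_i$ have mass at least $4^{-m}$, so the trace bound allows at most $Cn^{1/4}\log^2n\le\sqrt n$ exceptional nodes. Let $S$ be $S_{l+1}$ with these removed. Then
$$|S^c|\le Cn/b_{l+1}^2.\tag{6}$$

*Density bound.* Apply Section VI-A to $Y_S=\sum_{i\in S}f_i(U_i)+Z$. Suppose that $\|\xi\|\le1/(4b_l)$ and $|\xi|_*\le2\log n$. Then $|\xi\cdot a|\le\frac12$ for the nodes of $S_l$. It follows that $\xi^{\mathsf T}\Gamma_l\xi\le\frac1{16}+|\xi|_*^2\le9\log^2n$. By Cauchy–Schwarz, $|\xi\cdot a|\le\frac12$ for the other nodes of $S$ as well.

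Thus Lemma 1(b) holds with $A=b_l$ for $\rho\le\log n$, and with $A=n$ for all $\rho$. In (4), the terms with $k+1>\log n$ sum to $o(W)$. Consequently (5) holds for $Y_S$ with factor $M=Cb_l^s$.

*Risk bound.* Give the server $Y_S$ and the samples of $S^c$, which together determine $Y$. Apply Lemmas 3 and 4 to $\theta\mapsto\mathbb E_\theta Y_S$. Cut a trajectory starting in $O$ into $N=\lceil C'\sqrt n/b_{l+1}\rceil$ pieces of equal duration.

Within a piece, the relative entropy between the laws of the revealed samples is $O(|S^c|/N^2)$. By (6) and Pinsker's inequality, their total variation distance is at most $\frac14$ if $C'$ is large. So Lemma 2 applies to each piece, with factor $M$. The absolute increments $\Delta_1,\dots,\Delta_N$ of $T$ sum to at least $c_0$, and therefore
$$\int_0^{t_0}r(t)\,dt\ge\frac c{M^2}\sum_k\Delta_k^3\ge\frac{c'}{M^2N^2}\ge\frac{c''b_{l+1}^2}{nb_l^{2s}}\ge\frac{c''b_0^2}n.$$
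Integrate over starting points in $O$. The Jacobian of the flow is bounded below uniformly, so the integral of the risk over $\Omega$ is at least a constant times $b_0^2/n$. ∎

### D. The root-exponential floor

Inequality (5) loses a factor exponential in $s$, which is too much for Theorem 4. We reduce the loss to a polynomial by holding at most $2s$ further expectations fixed.

Let $m=6s$, $h=1/(4m)$ and $A=1+\sqrt{s\gamma}$. Restrict to $\theta=\frac12\mathbf 1+x$ with $x\in[-h,h]^m$. These parameters are 2-balanced, and
$$|\partial_v\,2^mp_\theta(u)|\le4\sqrt m\,\|v\|.\tag{7}$$
All constants in this subsection are universal.

**Lemma 5.** *For any deterministic encoders satisfying (1), there is a multi-affine $g:\mathbb R^m\to\mathbb R^{3s}$ with the following property. For every measurable $\psi:\mathbb R^s\to\mathbb C$ with $|\psi|\le1$, there is a smooth function $\Psi$ on this cube such that $|\Psi(\theta)-\mathbb E_\theta\psi(Y)|\le\frac14$ and*
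$$|\partial_v\Psi(\theta)|\le(2sA)^C\|v\|\qquad\text{whenever }Dg(\theta)v=0.$$

*Proof.* *Step 1: a smoothing kernel.* Let $\rho_0=\lceil C_1sA\rceil$ with $C_1$ large. Some integer $1\le j\le\rho_0^2$ satisfies
$$\operatorname{vol}B((j+1)\rho_0)\le4\operatorname{vol}B(j\rho_0).$$
Otherwise (3) and Lemma 1(b) would give $4^{\rho_0^2}\le(136A\rho_0^6)^s$, which is false. Call the smaller set $B_1$ and the larger $B_2$. Both lie in $B(\rho)$, where $\rho=2\rho_0^3$.

Define $\chi_1,\chi_2$ by $\hat\chi_l=\mathbf 1_{B_l}/\sqrt{\operatorname{vol}B_1}$, and let $\kappa=\chi_1\chi_2$. Then $\|\chi_1\|_2=1$, $\|\chi_2\|_2\le2$ and $\|\kappa\|_1\le2$. Also $0\le\hat\kappa\le1$, and $\hat\kappa=1$ on $B(\rho_0)$.

Write $\Delta_a\chi=\chi(\cdot-a)-\chi$ and $\ell(a)=\|\Delta_a\chi_1\|_2+\|\Delta_a\chi_2\|_2$. Cauchy–Schwarz and Plancherel's theorem give
$$\|\Delta_a\kappa\|_1\le2\ell(a),\qquad\int\ell^2\,d\nu\le C\rho^2.\tag{8}$$

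Let $\zeta:\mathbb R^s\to[0,1]$ be smooth, equal to 1 where $y^{\mathsf T}\Sigma^{-1}y\le16s$ and to 0 where $y^{\mathsf T}\Sigma^{-1}y\ge25s$. Set
$$\Psi(\theta)=\int\psi(y)\,\zeta(y-\mathbb E_\theta Y)\,(q_\theta*\kappa*\kappa)(y)\,dy.$$
By Lemma 1,
$$\|q_\theta*\kappa*\kappa-q_\theta\|_\infty\le\sum_{k\ge\rho_0}e^{-k^2}\big(34A(k+1)^2\big)^sW\le2We^{-\rho_0^2/2}.$$
Markov's inequality and (3) now give
$$|\Psi-\mathbb E_\theta\psi(Y)|\le\tfrac18+72(25s)^{s/2}e^{-\rho_0^2/2}\le\tfrac14.$$

*Step 2: the map $g$.* Let $M=\lceil32sA\rho\rceil$. Call a sequence $\xi_1,\dots,\xi_k\in B(\rho)$ *dissociated* if every nontrivial integer combination with coefficients in $[-M,M]$ has Euclidean norm greater than $1/(8A)$.

A dissociated sequence of length $2s$ would give $(M+1)^{2s}$ points, pairwise more than $1/(8A)$ apart, in a ball of radius $2sM\rho$. Comparing volumes would yield $(M+1)^2\le1+32sA\rho M$, which is false. So we may fix a maximal dissociated sequence, and it has $k<2s$.

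Let $\nu_{i,\theta}$ be the law of $f_i(U)-f_i(U')$, with $U\sim p_\theta$ and $U'$ independent and uniform. Define
$$g(\theta)=\sum_i\int\big(a,\{\xi_1\cdot a\},\dots,\{\xi_k\cdot a\}\big)\,d\nu_{i,\theta}(a),$$
padded with zeros. It is multi-affine, and its first $s$ components are $\mathbb E_\theta Y$ up to a constant.

Fix $\theta$ and a unit vector $v$ with $Dg(\theta)v=0$. Put $\lambda=\sum_i\partial_v\nu_{i,\theta}$. This signed measure has total mass zero, and $|\lambda|\le4\sqrt m\,\nu$ by (7). It annihilates the functions $a$ and $\{\xi_l\cdot a\}$.

Let $\xi\in B(\rho)$. By maximality there are integers $n_0\ne0,n_1,\dots,n_k$ in $[-M,M]$ such that $\xi'=n_0\xi+\sum_ln_l\xi_l$ has norm at most $1/(8A)$. Put
$$z(a)=n_0\{\xi\cdot a\}+\sum_ln_l\{\xi_l\cdot a\}.$$
The difference $z(a)-\xi'\cdot a$ is an integer, and $|\xi'\cdot a|\le\frac14$ on the support of $\nu$. Hence $|z(a)-\xi'\cdot a|\le2z(a)^2$ there. Since $\|z\|_{L^2(\nu)}\le2sM\rho$,
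$$\Big|n_0\int\{\xi\cdot a\}\,d\lambda\Big|=\Big|\int\big(z(a)-\xi'\cdot a\big)\,d\lambda\Big|\le8\sqrt m\,(2sM\rho)^2.$$
Using $|e^{-2\pi\mathrm it}-1+2\pi\mathrm i\{t\}|\le2\pi^2\{t\}^2$, we obtain
$$\sup_{\xi\in B(\rho)}|\hat\lambda(\xi)|\le(2sA)^C.\tag{9}$$

*Step 3: the derivative.* Let $\mu_i$ be the law of $f_i(U_i)$ and $q_{-i}$ the density of $Y-f_i(U_i)$, both under $\theta$. We have $(\partial_v\nu_{i,\theta})*q_\theta=(\partial_v\mu_i)*\nu_{i,\theta}*q_{-i}$. The product rule therefore gives
$$\partial_vq_\theta=\lambda*q_\theta+\sum_i(\partial_v\mu_i)*(\delta_0-\nu_{i,\theta})*q_{-i}.\tag{10}$$

Because $\partial_v\mu_i$ has mass zero, it equals $\sum_{u,u'}2^{-m}\partial_vp_\theta(u)\,(\delta_{f_i(u)}-\delta_{f_i(u')})$. Also $\nu_{i,\theta}\le2\nu_i$. So (7) and (8) give
$$\|\partial_v\mu_i*\kappa\|_1\le8\sqrt m\int\ell\,d\nu_i,\qquad\|(\delta_0-\nu_{i,\theta})*\kappa\|_1\le4\int\ell\,d\nu_i.$$
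After convolution with $\kappa*\kappa$, the sum in (10) thus has $L^1$ norm at most $32\sqrt m\int\ell^2d\nu$.

For the first term of (10), expand
$$\lambda*\kappa=(\lambda*\chi_1)\chi_2+\chi_1(\lambda*\chi_2)+\int(\Delta_a\chi_1)(\Delta_a\chi_2)\,d\lambda(a).$$
By Plancherel's theorem, its $L^1$ norm is at most $4\sup_{B(\rho)}|\hat\lambda|+4\sqrt m\int\ell^2d\nu$.

With (8) and (9), these bounds give $\|\partial_vq_\theta*\kappa*\kappa\|_1\le(2sA)^C$. The cutoff $\zeta$ contributes nothing to $\partial_v\Psi$, because $\partial_v\mathbb E_\theta Y=0$. ∎

Next we show that $T_{\rm abs}$ varies along the kernel of $Dg$. Let $\Pi(x)$ be the orthogonal projection onto that kernel. Let $J$ consist of a maximal set of rows of $Dg$ that are independent over the rational functions. Outside a null set,
$$\Pi=I-J^{\mathsf T}(JJ^{\mathsf T})^{-1}J.$$
Thus $\operatorname{tr}\Pi\ge m/2$. The entries of $\Pi$ are rational with a common denominator, and numerators and denominator have degree at most $6s$ in each variable.

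Take $x_1,\dots,x_m$ independent and symmetric, with $|x_j|$ having density $1/(t\sqrt s)$ on $[he^{-\sqrt s},h]$. Let $\varepsilon$ be the vector of their signs, so that $\varepsilon=\nabla T_{\rm abs}$.

**Lemma 6.** $\mathbb E\|\Pi(x)\varepsilon\|^2\ge\frac1{64}e^{-24\pi^2\sqrt s}$.

*Proof.* For complex $z\ne0$ and $t>0$,
$$\Big|\log\Big|\frac{t-z}{t+z}\Big|\Big|\le\log\frac{t+|z|}{\big|t-|z|\big|}.$$
The right side integrates to $\pi^2/2$ against $dt/t$ on $(0,\infty)$. Factoring a nonzero polynomial $F$ therefore gives Newman's inequality
$$\Big|\int_a^b\log\Big|\frac{F(t)}{F(-t)}\Big|\,\frac{dt}t\Big|\le\frac{\pi^2}2\deg F\qquad(0<a<b).\tag{11}$$

It suffices to bound from below any $\eta\in(0,\frac1{48}]$ with $\mathbb E\|\Pi\varepsilon\|^2\le\eta$. Let $x^{(j)}$ and $\varepsilon^{(j)}$ denote the vectors with the $j$th sign reversed. Condition on $\varepsilon$ and on the coordinates other than $x_j$, and apply (11) to the numerator and denominator of $\eta+\varepsilon^{\mathsf T}\Pi\varepsilon$. With symmetry and Jensen's inequality, this gives
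$$\mathbb E\log\big(\eta+\|\Pi(x)\varepsilon^{(j)}\|^2\big)=\mathbb E\log\big(\eta+\|\Pi(x^{(j)})\varepsilon\|^2\big)\le\log(2\eta)+6\pi^2\sqrt s.\tag{12}$$

Now let $j$ be uniform. Since $0\le\Pi_{jj}\le1$ and $\mathbb E\Pi_{jj}\ge\frac12$, we have $\Pi_{jj}\ge\frac14$ with probability at least $\frac13$. Also $\|\Pi\varepsilon\|>\frac12$ with probability at most $4\eta\le\frac1{12}$. So with probability at least $\frac14$,
$$\|\Pi\varepsilon^{(j)}\|\ge2\sqrt{\Pi_{jj}}-\|\Pi\varepsilon\|\ge\tfrac12.$$
The left side of (12), averaged over $j$, is therefore at least $\frac34\log\eta+\frac14\log\frac14$. Rearranging gives $\eta\ge\frac1{64}e^{-24\pi^2\sqrt s}$. ∎

*Proof of Theorem 4.* Write $T=T_{\rm abs}$, and suppose a scheme has worst-case risk at most $R>0$. Put $\omega=1/(4\sqrt R)$ and apply Lemma 5 with $\psi=e^{\mathrm i\omega\hat T}$. The function $\Phi=\Psi e^{-\mathrm i\omega T}$ satisfies
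$$|\Phi-1|\le\tfrac14+\omega\sqrt R=\tfrac12.$$
With $v=\Pi(x)\varepsilon$ we have $\partial_vT=\|v\|^2$, so
$$\partial_v\Phi=e^{-\mathrm i\omega T}\partial_v\Psi-\mathrm i\omega\Phi\|v\|^2.$$
Average over $x$, using $\operatorname{Re}\Phi\ge\frac12$ and $\|v\|\le\sqrt m$:
$$\frac\omega2\,\mathbb E\|v\|^2\le(2sA)^C\sqrt m+\sum_{j=1}^m\big|\mathbb E[v_j\,\partial_j\Phi]\big|.\tag{13}$$

Fix the coordinates other than $x_j$. On each of the two intervals supporting $x_j$, the function $v_j$ is rational of degree at most $6s$ and bounded by $\sqrt m$. Unless it is constant, it takes each value at most $6s$ times, so its total variation is at most $12s\sqrt m$. The density of $x_j$ is monotone on each interval and at most $e^{\sqrt s}/h$.

Since $|\Phi|\le\frac32$, integration by parts, including the boundary terms, bounds each summand in (13) by $Cs\sqrt m\,e^{\sqrt s}/h$. Lemma 6 then gives $\omega\le(2sA)^Ce^{C\sqrt s}$. Finally, $A\le2\sqrt{s(1+\gamma)}$, and powers of $s$ are absorbed by $e^{C\sqrt s}$. ∎

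## VII. Conclusions

In the product Bernoulli model, the $1/n$ risk of [1] survives below $d$ channel uses for an additive functional only if the derivative of its summand is rational of type $(s-1,s)$. With real residues, that condition is also sufficient. When $\phi'$ is not of that type, deterministic encoders face an error floor.

Three questions remain open. If $\phi'$ has a nonreal residue, Theorem 2 still applies, but our scheme would recover the arguments $\sum_j\arg(z-\theta_j)$ only modulo $2\pi$, and we have not determined $s^*$. We have shown that the floor for Shannon entropy is positive but have not found its size. Lastly, our results do not cover the Gaussian location model. There every polynomial in $\theta$ has an unbiased one-sample estimator, so the classification must be different.
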